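# Size-Free Complexity of Distributed Optimization on Random Graphs: Independent Sampling Is as Hard as an Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract—** A fixed network with condition number $\chi$ costs distributed optimization a factor $\sqrt\chi$ in communication rounds, and an adversarially changing network costs a factor $\chi$. This paper shows that, for guarantees independent of the number of agents, i.i.d. random graphs cost the full factor $\chi$. This holds with no logarithmic loss, even if all samples are isomorphic, connected, of bounded degree and of condition number at most $\chi$. The main tool is a random network that slows every algorithm on a given fixed graph by a prescribed factor. Its size is exponential in the number of rounds. As a consequence, plain gossip is order-optimal among all averaging algorithms. We also determine, up to constants, the high-accuracy complexity of smooth strongly convex optimization with random graphs and random sparsification, for zero-respecting algorithms with exact gradients. A single-loop primal-dual method attains it. Finally, we prove that the usual argument, which places two large groups of agents far apart, cannot give the factor $\chi$ on i.i.d. graphs.

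## I. INTRODUCTION

Let $n$ agents cooperate to solve

$$\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where agent $i$ holds the $\mu$-strongly convex and $L$-smooth function $f_i$. Put $\kappa=L/\mu$. Yau and Wai [1] studied (1) when each round uses a freshly sampled graph and each link carries a random subset of coordinates. They treated both effects as noise in a single consensus constraint that holds in expectation, and proved almost sure convergence of a primal-dual method. Rates for related methods followed in [2]. In this view a random network is a noisy fixed network, which raises the question of whether it can be as fast as one.

On a fixed graph with Laplacian condition number $\chi$, the optimal number of rounds is $\Theta(\sqrt{\chi\kappa}\log(1/\epsilon))$ [3]. If an adversary chooses a graph of condition number $\chi$ in each round, it is $\Theta(\chi\sqrt\kappa\log(1/\epsilon))$ [4]. Both guarantees are *size-free*, meaning that they do not involve $n$. Acceleration remains impossible against adversaries that change few edges per round [5], [6], while it returns when changes are sufficiently infrequent [7]. The work [8] treats global condition numbers. The lower bounds in [4]–[6], [8] schedule the graphs so as to block the spread of information, which independent sampling cannot do.

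For random networks, accelerated methods are known under pairwise activations [9], [10] and under Markovian changes with small fluctuations [6]. If samples may be disconnected, slowing a network is easy: one switches all links off in most rounds. The comparison with [3], [4] therefore concerns i.i.d. graphs that are *each* well conditioned. There the works above leave the network factor between $\sqrt\chi$ and $\chi$.

This paper determines that factor. The results are as follows.

- For any bounded-degree graph $H$, slowdown factor $s$ and horizon $T$, we construct an i.i.d. network whose samples have condition number $O(s)$ times that of $H$. What any algorithm computes at a given agent in $T$ rounds can be computed on $H$ in $O(T/s)$ expected rounds (Theorem III.2).
- Size-free averaging needs $\Omega(\chi\log(1/\epsilon))$ rounds on well-conditioned i.i.d. graphs, for arbitrary algorithms (Theorem IV.1).
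- For zero-respecting algorithms, exact gradients and $\epsilon\le c\kappa^{-4}$, the size-free complexity of (1) is $\Theta(\omega^{-1}\sqrt{\kappa\chi\nu}\log(1/\epsilon))$ (Corollary V.2). Here $\omega$ is the probability that a coordinate is sent, and $\nu\in[1,\chi]$ bounds a sampled Laplacian relative to its mean. For $\omega=1$, the endpoints $\nu=1$ and $\nu=\chi$ give the complexities of [3] and [4].
- In every i.i.d. network with samples of condition number at most $\chi$, any two sets of $n/4$ agents communicate within $O(\chi/\log\chi)$ rounds, with probability tending to one as $\chi$ grows (Theorem IV.3). Hence the separation argument of [3], [4], [6] cannot reach the factor $\chi$ here.

We remark that the hard networks grow exponentially with the horizon, so the lower bounds do not exclude better rates that depend on $n$. They concern the expected error of each agent, not the error of the luckiest agent. For $\omega<1$, the hard instance uses a common coordinate mask on all links.

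**Notations.** We write $[n]=\{1,\dots,n\}$. The projection onto the complement of the consensus subspace, in $\mathbb R^n$ or $\mathbb R^{nd}$, is $\Pi$. The second smallest Laplacian eigenvalue of a graph $H$ is $\lambda_2(H)$. The *energy* of a function $g$ on a set of links is $\sum(g_i-g_j)^2$ over those links. Logarithms are natural, and $c,C$ denote positive absolute constants that may change between statements.

## II. PROBLEM STATEMENT

Round $t$ is governed by a random variable $\xi^t$, and these variables are i.i.d. Each $\xi$ specifies an undirected graph on $[n]$ with link set $\mathcal E(\xi)$ and Laplacian $\mathbf L(\xi)$. For each present link $e$ it also specifies a mask $\mathcal S_e(\xi)\subseteq[d]$ of transmitted coordinates. Links and masks may be correlated within a round. As in [1], the sparsified Laplacian is

$$\widetilde{\mathbf L}(\xi)=\sum_{e=(i,j)\in\mathcal E(\xi)}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top\otimes\mathrm{Diag}(\mathbf 1_{\mathcal S_e(\xi)}).$$

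**Assumption II.1** (Objective). *Each $f_i$ is $\mu$-strongly convex and $L$-smooth. Given the past and the graphs, the gradient samples are unbiased, independent across agents, and have variance at most $\sigma^2$.*

**Assumption II.2** (Random Network). *Let $\bar{\mathbf L}=\mathbb E[\mathbf L(\xi)]$. For some $\Lambda>0$ and every $\xi$,*

$$\mathbf L(\xi)\preceq\Lambda\mathbf I,\qquad \bar{\mathbf L}\succeq(\Lambda/\chi)\Pi,\qquad \mathbf L(\xi)\preceq\nu\bar{\mathbf L}.\tag{2}$$

*Moreover, $\mathbb P(k\in\mathcal S_e(\xi)\mid e\in\mathcal E(\xi))\ge\omega$ for all $k$ and $e$.*

**Assumption II.3** (Well-Conditioned Samples). *For every $\xi$, $(\Lambda/\chi)\Pi\preceq\mathbf L(\xi)\preceq\Lambda\mathbf I$.*

The first two conditions in (2) imply the third with $\nu=\chi$, so we take $1\le\nu\le\chi$. A fixed graph has $\nu=1$. If every possible link is present with probability at least $\alpha$, the third condition holds with $\nu=1/\alpha$. With $x^\star$ the solution of (1), define

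$$\tau=\frac{\sqrt{\chi\nu}}{\omega},\qquad R^2=\|x^\star\|^2+\frac1{n\mu^2}\sum_{i}\|\nabla f_i(x^\star)\|^2.$$

**Algorithm Classes.** In an *arbitrary algorithm*, agents perform any local computation and send unrestricted messages to their current neighbors.

In a *zero-respecting algorithm*, agent $i$ has a set $\mathcal K_i\subseteq[d]$ of known coordinates, initially empty. Between rounds it may evaluate $\nabla f_i$ at any number of points supported on $\mathcal K_i$, adding the support of each answer to $\mathcal K_i$. In a round it adds $\mathcal K_j\cap\mathcal S_{(i,j)}$ for each neighbor $j$. Its output is supported on $\mathcal K_i$. This class contains the usual gradient-based span methods started at zero.

In both classes, algorithms may be randomized and may know all graphs in advance.

A *temporal walk* is a sequence of agents $i_0,\dots,i_T$ in which $i_{t-1}$ and $i_t$ are equal or are linked in round $t$.

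## III. NETWORK DEVELOPMENT

We build a network in which one agent out of every $s$ is a *gate*, and only gates have links that make progress along $H$. In each sample, every agent is well connected to a gate. However, a temporal walk can exploit this connection only by moving in the right direction before that direction has been drawn.

The first ingredient is a family of expanders. By [11], every cubic graph has a 2-lift whose new adjacency eigenvalues are at most $2\sqrt2$. Repeatedly lifting $K_4$ gives, for each power of two $m\ge4$, a cubic graph $X_m$ on $m$ vertices with

$$\lambda_2(X_m)\ge3-2\sqrt2>1/6.\tag{3}$$

The second ingredient is a large label space. Fix a connected graph $H$ with at least two vertices and maximum degree $\Delta$, a power of two $s\ge4$, and a horizon $T\ge1$. Let $\mathbb F$ be the field with $s$ elements and let $M=sT$. The agents are the triples

$$(v,z,a)\in V(H)\times\mathbb F^M\times\mathbb F^M.$$

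We say that $(v,z,a)$ lies *above* $v$.

**The Template Graph.** Agents that differ only in $z_1$ form a *cluster* of size $s$. Join each cluster by a copy of $X_s$, and call these links *fast*. The agent with $z_1=0$ is the gate of its cluster. Gates are joined by three kinds of *slow* links:

- *base links* replace $v$ by a neighbor in $H$;
- *label links* replace $a$ by a neighbor in a fixed copy of $X_{s^M}$ on $\mathbb F^M$;
- *shift links* replace $z$ by $z+(0,a_2,\dots,a_M)$, if this changes $z$.

The shift is an involution because $\mathbb F$ has characteristic two. The label and shift links form a replacement product of a Cayley graph, a device taken from [12], [13].

**Random Relabeling.** Draw $\xi=(j,b)$ uniformly from $[M]\times\mathbb F$. Agent $(v,z,a)$ takes the template position obtained by exchanging coordinates $1$ and $j$ in both $z$ and $a$, and then adding $b$ to the first coordinate of $z$. In the resulting graph:

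- the gates are the agents with $z_j=b$;
- a fast link changes only $z_j$;
- a shift link adds to $z$ the vector $a$ with its $j$th entry set to zero.

We assign one of five *types* to each slow step $i_{t-1}\to i_t$. Base links have one type and shift links have one type. Label links have three, recording which of the three label neighbors of $i_t$ is $i_{t-1}$. The *pattern* of a temporal walk lists the rounds and types of its slow steps.

**Lemma III.1.** *Fix an agent $i$ and a pattern with $r$ slow steps. The probability that some temporal walk with this pattern ends at $i_T=i$ is at most $(2/s)^r$.*

*Proof.* Write $\xi^t=(j_t,b_t)$. Define reference labels $(z^t,a^t)$ backward in time, starting from the labels of $i$ at $t=T$. If the pattern prescribes a label or shift step in round $t$, obtain $(z^{t-1},a^{t-1})$ by applying the corresponding map with direction $j_t$, whether or not $z^t_{j_t}=b_t$. Otherwise leave the labels unchanged. Then $(z^t,a^t)$ depends only on $\xi^{t+1},\dots,\xi^T$.

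Consider any walk with the given pattern that ends at $i$. We claim that $i_t$ has $a$-label $a^t$, and that its $z$-label agrees with $z^t$ outside

$$J_t=\{j_{t+1},\dots,j_T\}.$$

This follows by backward induction. A fast step in round $t$ changes only the coordinate $j_t\in J_{t-1}$. A base step changes neither label. A label step acts identically on the walk and on the reference. A shift step adds the same vector to both $z$-labels.

If round $t$ has a slow step, then $i_t$ is a gate in that round. By the claim, this requires

$$j_t\in J_t\quad\text{or}\quad b_t=z^t_{j_t}.\tag{4}$$

Event (4) does not depend on the choice of walk. Given $\xi^{t+1},\dots,\xi^T$, its probability is at most $T/M+1/s=2/s$. Exposing the rounds in reverse order proves the lemma. $\square$

**Theorem III.2** (Slowdown). *The random network above has $|V(H)|s^{2sT}$ agents and the following properties.*

1. *All samples are isomorphic, have degree at most $\Delta+7$, and have $\lambda_2\ge\min\{\lambda_2(H),1/30\}/(2s)$.*
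2. *$\mathbf L(\xi)\preceq840s\,\bar{\mathbf L}$ for every $\xi$.*
3. *Give each agent above $v$ the input of $v$. For every agent $i$ above $v$ there is an integer $D_i$, determined by the sampled graphs, with*
$$\mathbb E[e^{D_i}]\le e^{28T/s},\qquad\text{and hence}\qquad\mathbb E[D_i]\le28T/s,$$
*such that the following holds. Given the sampled graphs, the output of $i$ after $T$ rounds of an arbitrary algorithm can be computed at $v$ in $D_i$ rounds on the fixed graph $H$.*

*Proof.* 1) Only the eigenvalue bound needs proof, and we may work in the template. Let $F$ be the graph formed by the gates above one vertex, with their label and shift links. For functions on $F$, let $P$ average over $a$ and let $S$ apply the shift.

For uniform $a$, the vector $(a_2,\dots,a_M)$ is uniform, so $PSP$ averages over all of $F$. If $g$ has mean zero, then $Pg$ and $SPg$ are therefore orthogonal. Thus

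$$\sqrt2\|Pg\|=\|Pg-SPg\|\le\|g-Sg\|+2\|g-Pg\|.$$

Squaring and adding $\|g-Pg\|^2$ gives $\|g\|^2\le\|g-Sg\|^2+5\|g-Pg\|^2$. The first term is twice the energy on shift links. By (3), the second is at most 30 times the energy on label links. Hence $\lambda_2(F)\ge1/30$.

The graph on all gates is the Cartesian product of $H$ and $F$. Its second eigenvalue is therefore at least $\beta=\min\{\lambda_2(H),1/30\}$.

Now let $g$ be a function on all agents. In a cluster with gate $o$ and mean value $\bar g$,

$$\sum_i(g_i-g_o)^2=\sum_i(g_i-\bar g)^2+s(\bar g-g_o)^2\le(s+1)\sum_i(g_i-\bar g)^2.$$

By (3), this is at most $8s$ times the energy of the cluster. Let $m$ be the mean of $g$ over the gates, and let $E_{\rm fast},E_{\rm slow}$ be the energies on fast and slow links. Then

$$\|g-m\mathbf 1\|^2\le16sE_{\rm fast}+\frac{2s}{\beta}E_{\rm slow}\le\frac{2s}\beta(E_{\rm fast}+E_{\rm slow}).$$

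2) Write $\mathbf L=\mathbf L_{\rm base}+\mathbf L_{\rm in}$, separating the base links from the others. Each possible base link is present with probability $1/s$, so $\mathbf L_{\rm base}(\xi)\preceq s\,\mathbb E[\mathbf L_{\rm base}]$.

Let $\Pi_{\rm in}$ subtract the mean over the agents above each vertex. The argument of 1), applied above a single vertex, and the degree bound 7 give

$$\frac1{60s}\Pi_{\rm in}\preceq\mathbf L_{\rm in}(\xi)\preceq14\,\Pi_{\rm in}.$$

Thus $\mathbf L_{\rm in}(\xi)\preceq840s\,\mathbb E[\mathbf L_{\rm in}]$.

3) Let $D(i,t)$ be the largest number of slow steps in a temporal walk ending at $i$ after round $t$, and put $D_i=D(i,T)$. There are $\binom Tr5^r$ patterns with $r$ slow steps. By Lemma III.1,

$$\mathbb E[e^{D_i}]\le\sum_r\binom Tr\Big(\frac{10e}s\Big)^r\le e^{28T/s}.$$

Fix the graphs and the random seeds of the algorithm. Each vertex of $H$ simulates all agents above it, and forwards a simulated message along $H$ as soon as it has computed it.

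We show by induction on $t$ that the state of $i$ after round $t$ is available after $D(i,t)$ rounds on $H$. This state depends on the previous states of $i$ and of its current neighbors $i'$. For $i'=i$, and for neighbors above the same vertex, $D(i',t-1)\le D(i,t)$ and no communication is needed. Any other neighbor is joined to $i$ by a base link. Then $D(i',t-1)\le D(i,t)-1$, which leaves one round to forward the message. $\square$

Part 3) uses nothing about the task being solved. The next section applies it to averaging, and then refines the pattern count to include sparsification.

## IV. LOWER BOUND ANALYSIS

**Average Consensus.** Suppose that agent $i$ holds $y_i\in\{-1,1\}$ and must estimate the mean $\bar y$. Under Assumption II.3, the gossip update $\mathbf y\leftarrow\mathbf y-\mathbf L(\xi^t)\mathbf y/\Lambda$ has mean square error at most $e^{-2T/\chi}$ after $T$ rounds. No size-free guarantee improves this exponent by more than a constant factor.

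**Theorem IV.1.** *For every $\chi\ge4800$ and $T\ge1$, there is an i.i.d. network satisfying Assumption II.3, with isomorphic samples of degree at most 10, on which the following holds. For an arbitrary algorithm there is an input such that the estimates $\hat y_i$ after $T$ rounds satisfy*

$$\frac1n\sum_i\mathbb E(\hat y_i-\bar y)^2\ge\frac1{64}e^{-CT/\chi}.$$

*Proof.* Let $s$ be the largest power of two not exceeding $\chi/1200$. Put $\rho=\lceil56T/s\rceil$ and $m=2^{\rho+3}$, and apply Theorem III.2 to $H=X_m$. Assumption II.3 holds with $\Lambda=20$.

Give the vertices of $H$ independent uniform signs. For each agent $i$, Markov's inequality gives $D_i\le\rho$ with probability at least $1/2$. On this event, $\hat y_i$ depends only on the signs in a ball of radius $\rho$ in $H$. That ball has at most $3\cdot2^\rho\le m/2$ vertices, so the remaining signs contribute variance at least $1/(2m)$ to $\bar y$.

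The expected error is therefore at least $1/(4m)\ge2^{-6-56T/s}$. Average over $i$, fix a worst input, and use $s\ge\chi/2400$. $\square$

**Strongly Convex Optimization.** We use Nesterov's chain function [14], divided between two groups of agents as in [15], [3].

**Theorem IV.2.** *Let $\kappa\ge2$, $\chi\ge1080$, $1\le\nu\le\chi$, $0<\omega\le1$ and $T\ge1$. For suitable $n$ and $d$, there is an instance satisfying Assumptions II.1–II.3, with $\sigma=0$ and isomorphic samples of degree at most 9, on which every zero-respecting algorithm satisfies*

$$\mathbb E\|x_i^T-x^\star\|^2\ge\frac{cR^2}{\kappa^2}\exp\Big(-\frac{CT}{\tau\sqrt\kappa}\Big)\qquad\text{for every agent }i.$$

*Proof.* 1) *The network.* Let $s$ be the largest power of two in $[4,\nu/1080]$, or $s=1$ if there is none. Put $\ell=\lfloor\sqrt{\chi/(1080s)}\rfloor\ge1$. Then

$$s\ell\ge c\sqrt{\chi\nu}.\tag{5}$$

Let $H$ be the path on $4\ell$ vertices, for which $\lambda_2(H)\ge1/(4\ell^2)$.

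If $s\ge4$, use the network of Theorem III.2. With $\Lambda=18$, its samples have $\lambda_2\ge1/(60s\ell^2)\ge\Lambda/\chi$. Also $840s\le\nu$. If $s=1$, use $H$ itself and regard all its links as base links. The assumptions then hold as well, and Lemma III.1 is trivial.

In each round, all links share one mask. It is independent of the graph and contains each coordinate with probability $\omega$.

2) *The objective.* Let $A$ and $B$ consist of the agents above the first and the last $\ell$ vertices, respectively. Each set has $n/4$ agents. Define $q\in(0,1)$ by $(1-q)^2/q=8/(\kappa-1)$. The left side equals $4\sinh^2(\frac12\log(1/q))$, so $\log(1/q)\le4/\sqrt\kappa$.

Writing $x_{(k)}$ for the $k$th coordinate and setting $x_{(0)}=1$, let

$$\psi_k(x)=(x_{(k)}-x_{(k+1)})^2\quad(0\le k<d),\qquad\psi_d(x)=(1-q)x_{(d)}^2.$$

Every $f_i$ contains the term $\frac\mu2\|x\|^2$. For $i\in A$ add $\frac{L-\mu}4\sum_{k\text{ even}}\psi_k$, and for $i\in B$ add $\frac{L-\mu}4\sum_{k\text{ odd}}\psi_k$.

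Each $f_i$ is $\mu$-strongly convex and $L$-smooth. It is also separable over *blocks* of at most two consecutive coordinates. The average objective is $\frac\mu2\|x\|^2+\frac{L-\mu}{16}\sum_k\psi_k$, and substitution into its gradient shows that $x^\star_{(k)}=q^k$.

3) *The spread of a coordinate.* Suppose that $i$ knows coordinate $k$ after round $T$. A coordinate can be acquired in only three ways: from a message, from the other coordinate of its block, or, for coordinate 1 in $A$, from $\psi_0$. Tracing these acquisitions backward gives a temporal walk from $A$ to $i$. Each link of the walk carries a coordinate that belongs to the mask of its round.

The carried coordinate starts at 1 and ends at $k$. It can pass from $h$ to $h+1$ only in $A$ when $h$ is even, and only in $B$ when $h$ is odd. The walk therefore travels between $A$ and $B$ at least $k-1$ times, and has at least $2\ell(k-1)$ slow steps.

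Refine its pattern in two ways. Record the direction along $H$ of each base step, which gives six types in total. For each slow step, also record which coordinate of the receiver's block it carries, which gives at most two choices.

Between slow steps, neither the vertex of $H$ nor the block changes. Read backward from $i$ and $k$, the refined pattern therefore determines the coordinate carried by every slow step. If there are $r$ slow steps, all these coordinates lie in their masks with probability $\omega^r$, independently of the graphs. Lemma III.1 yields

$$\mathbb P(k\in\mathcal K_i)\le\sum_{r\ge2\ell(k-1)}\binom Tr\Big(\frac{24\omega}s\Big)^r\le\exp\Big(\frac{66\omega T}s-2\ell(k-1)\Big).\tag{6}$$

For the last inequality, multiply the $r$th term by $e^{r-2\ell(k-1)}\ge1$ and apply the binomial theorem.

4) *The error.* Put $k_0=\lceil33\omega T/(s\ell)\rceil+1$ and $d=2k_0$. By (6), each $k>k_0$ is unknown to $i$ with probability at least $1/2$. Hence

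$$\mathbb E\|x_i^T-x^\star\|^2\ge\frac12\sum_{k=k_0+1}^dq^{2k}\ge\frac14q^{2k_0}\|x^\star\|^2\ge c\exp\Big(-\frac{264\,\omega T}{s\ell\sqrt\kappa}\Big)\|x^\star\|^2.$$

Finally, $\|\nabla f_i(x^\star)\|\le L\|x^\star\|+L/2$ and $\|x^\star\|\ge q\ge e^{-3}$. Thus $R^2\le C\kappa^2\|x^\star\|^2$, and (5) completes the proof. $\square$

**Why Separation Is Not Enough.** The proof above bounds how often a walk ending at a given agent can alternate between $A$ and $B$. The argument of [4] instead keeps two sets of $n/3$ agents from communicating for $\Omega(\chi)$ rounds. The next result shows that independence makes such a separation impossible.

**Theorem IV.3.** *Consider any i.i.d. network satisfying Assumption II.3, and disjoint sets $A,B$ of at least $n/4$ agents each. With probability $1-o(1)$, some temporal walk goes from $A$ to $B$ within $C\chi/\log\chi$ rounds. Here $o(1)\to0$ as $\chi\to\infty$, uniformly over networks and sets.*

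*Proof.* 1) *Flows.* In each sample, take the electrical flow with sources $1/|A|$ on $A$ and sinks $1/|B|$ on $B$. It is acyclic, and its squared values sum to at most $8\chi/(n\Lambda)$. Decompose it into paths and stop each path when it first reaches $B$. Call the resulting flow $\phi_\xi$, and let $h_i(\xi)=\sum_j\phi_\xi(i,j)$ be the outflow of $i$.

Degrees are at most $\Lambda$, so Cauchy–Schwarz gives $\sum_ih_i(\xi)^2\le8\chi/n$. With $Q=\sqrt{8\chi}$, it follows that

$$\sum_ih_i(\xi)\le Q,\qquad\sum_i(\mathbb Eh_i^2)^{1/2}\le Q.$$

Put $\pi(i,y)=\mathbb P(h_i>y)$, which is at most $\mathbb Eh_i^2/y^2$. Integration gives, for every $\beta>0$,

$$\sum_i\int_0^\infty\min\{1,(\pi(i,y)/\beta)^{3/4}\}\,dy\le3Q/\sqrt\beta.\tag{7}$$

2) *One walker.* Start uniformly in $A$. At $i\notin B$, draw a level $y$ with density $\pi(i,y)/\mathbb Eh_i$. Then draw $\xi$ conditioned on $h_i(\xi)>y$, and move to $j$ with probability $\phi_\xi(i,j)/h_i(\xi)$. Stop on reaching $B$.

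The overall transition probability is $\mathbb E\phi_\xi(i,j)/\mathbb Eh_i$. For $i\notin B$, flow conservation reads

$$\mathbb Eh_i=\frac{\mathbb 1(i\in A)}{|A|}+\sum_j\mathbb E\phi_\xi(j,i).$$

By induction on the number of steps, the expected number of visits to $i$ is at most $\mathbb Eh_i$. Thus the walker reaches $B$ almost surely, and its expected occupation measure on states $(i,y)$ is at most $\pi(i,y)\,dy$.

Put $\pi_0=\chi^{-0.9}$ and $K=\lceil\chi^{0.025}\rceil$. Call a state *rare* if $\pi\le\pi_0$. Give rare states the weight $\alpha=1/2$ and all other states the weight $\alpha=1/(2K)$. Run the walker in continuous time with holding rate $\alpha\pi$, and let $\mathcal T$ be its arrival time in $B$. Jensen's inequality gives

$$\mathbb Ee^{-\beta\mathcal T/2}\ge\exp\Big(-\sum_i\int\pi\log\Big(1+\frac\beta{2\alpha\pi}\Big)dy\Big).$$

We use $\log(1+x)\le\min\{x,2x^{1/4}\}$ together with (7). The rare states contribute at most $6Q\sqrt\beta$ to the sum. The other states contribute at most $3K\beta Q/\sqrt{\pi_0}$.

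Choose $\sqrt\beta=\log\chi/(600Q)$. The two bounds become $0.01\log\chi$ and $o(1)$. Set $t=2\log\chi/\beta=\Theta(\chi/\log\chi)$. For large $\chi$,

$$\mathbb P(\mathcal T\le t)\ge\mathbb Ee^{-\beta\mathcal T/2}-1/\chi\ge\chi^{-0.01}/3.$$

Among $K$ independent walkers, one therefore arrives by time $t$ with probability $1-o(1)$.

3) *Using one graph sequence.* Call a walker in state $(i,y)$ *eligible* for $\xi$ if $h_i(\xi)>y$. Call $\xi$ a *conflict* if at least two walkers in rare states are eligible.

Place the actual rounds at the times of a unit-rate Poisson process. In a round without conflict, the weights of the eligible walkers sum to at most one. Select at most one of them, each with probability equal to its weight, and move it according to $\phi_\xi$. In a conflict, move no walker. These trajectories are temporal walks of the actual network.

This system has the same jump rates as the independent system, except that jumps using a conflict are omitted. The two can thus be coupled until the first such jump of the independent system. Such jumps occur at rate at most $K$ times the current probability of a conflict.

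Let $p(\xi)$ be the probability that one walker ever occupies a rare state eligible for $\xi$. The occupation bound and (7) give

$$p(\xi)\le\pi_0Q,\qquad\mathbb Ep\le\sum_i\int\pi^2\,\mathbb 1(\pi\le\pi_0)\,dy\le3Q\pi_0^{3/2}.$$

By independence of the walkers, the coupling fails before time $t$ with probability at most

$$tK^3\,\mathbb E[p^2]\le3tK^3Q^2\pi_0^{5/2}=O(\chi^{-0.175}).$$

Finally, with probability $1-o(1)$, at most $2t$ rounds occur by time $t$. $\square$

## V. ALGORITHM DEVELOPMENT AND CONVERGENCE ANALYSIS

It remains to attain the rate of Theorem IV.2. The method below combines the dual reformulation used in [4], [10], acceleration under multiplicative noise [9], [16], and the dual-free step of [17]. For pairwise activations without compression, a rate of this form is due to [10].

For $\mathbf x=(x_1,\dots,x_n)$, define

$$r(\mathbf x)=\frac2\mu\sum_if_i(x_i)-\frac12\|\mathbf x\|^2,\qquad\mathbf W(\xi)=\frac{\widetilde{\mathbf L}(\xi)}{2\Lambda}.$$

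The function $r$ is 1-strongly convex and $2\kappa$-smooth. Let $\mathbf g^t$ be the estimate of $\nabla r(\mathbf x^t)$ formed from one gradient sample per agent. Choose $\theta>0$, put $\gamma=\omega/(2\theta\nu)$, and start from $\mathbf x^0=\mathbf p^0=\boldsymbol\lambda^0=\mathbf u^0=\mathbf 0$. The iteration is

$$\begin{aligned}
\mathbf u^{t+\frac12}&=(1-\theta)\mathbf u^t+\theta\boldsymbol\lambda^t,\\
\boldsymbol\lambda^{t+\frac12}&=(1-\theta)\boldsymbol\lambda^t+\theta\mathbf u^{t+\frac12},\\
\mathbf m^t&=-(1-\theta)\mathbf p^t-\theta\mathbf g^t-\boldsymbol\lambda^{t+\frac12},\\
\boldsymbol\lambda^{t+1}&=\boldsymbol\lambda^{t+\frac12}+\mathbf W(\xi^{t+1})\mathbf m^t,\\
\mathbf u^{t+1}&=\mathbf u^{t+\frac12}+\gamma\mathbf W(\xi^{t+1})\mathbf m^t,\\
\mathbf x^{t+1}&=(\mathbf x^t+\theta\mathbf m^t)/(1+\theta),\\
\mathbf p^{t+1}&=(1-\theta)\mathbf p^t+\theta\mathbf g^{t+1}.
\end{aligned}\tag{8}$$

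Every agent makes one local update per round. The only communication is one sparsified exchange of $\mathbf m^t$. With exact gradients, the method is zero-respecting.

**Theorem V.1.** *Under Assumptions II.1 and II.2, if $0<\theta\le1/(8\tau\sqrt\kappa)$, then*

$$\frac1n\sum_i\mathbb E\|x_i^T-x^\star\|^2\le4\kappa R^2e^{-\theta T/2}+\frac{80\theta\sigma^2}{\mu^2}\Big(\frac1n+\frac{16\theta\kappa\chi}\omega\Big).$$

*Proof.* Put $\bar{\mathbf W}=\mathbb E[\mathbf W]$, $\hat\nu=\nu/\omega$ and $\hat\chi=2\chi/\omega$. Assumption II.2 gives

$$\mathbf W\preceq\tfrac12\mathbf I,\qquad\bar{\mathbf W}\succeq\Pi/\hat\chi,\qquad\mathbf W\preceq\hat\nu\bar{\mathbf W}.$$

The last relation implies $\mathbf W\bar{\mathbf W}^\dagger\mathbf W\preceq\hat\nu\mathbf W$. The step size condition gives $\theta^2\hat\nu\hat\chi\le1/(32\kappa)$.

Without gradient noise, (8) has the fixed point

$$\mathbf x=\mathbf m=\mathbf 1\otimes x^\star,\qquad\mathbf p=\mathbf g=\nabla r(\mathbf x),\qquad\boldsymbol\lambda=\mathbf u=-\tfrac2\mu(\nabla f_i(x^\star))_i.$$

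Subtract it from all variables, and replace $r$ by its Bregman divergence from that point. The recursion is unchanged, and now $r(\mathbf 0)=0$ and $\nabla r(\mathbf 0)=\mathbf 0$. Both $\boldsymbol\lambda$ and $\mathbf u$ stay in the range of $\Pi$.

Let $w=\min\{1,8\kappa\theta\hat\chi\}$, and let $\langle\cdot,\cdot\rangle_w$ be the inner product with matrix $\mathbf I-\Pi+w\Pi$. With $\mathbf y=-\mathbf p-\boldsymbol\lambda$, define

$$V=(1+\theta)r(\mathbf x)+\tfrac12\|\mathbf y\|_w^2+w\theta^2\hat\nu\|\mathbf u\|^2_{\bar{\mathbf W}^\dagger}+\frac w{8\kappa}\|\mathbf p\|^2.$$

We omit the index $t$ and mark index $t+1$ by $+$. Write $\mathbf G=\nabla r(\mathbf x)$ and $\varsigma^2=4\sigma^2/\mu^2$. The inequalities in 1)–4) hold after taking total expectations.

1) We have $\mathbf x^+-\mathbf x=\theta(\mathbf m-\mathbf x^+)$. Apply the smooth convex inequality

$$r(\mathbf a)\ge r(\mathbf x^+)+\langle\mathbf G^+,\mathbf a-\mathbf x^+\rangle+\frac1{4\kappa}\|\nabla r(\mathbf a)-\mathbf G^+\|^2$$

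at $\mathbf a=\mathbf x$ with weight 1, and at $\mathbf a=\mathbf 0$ with weight $\theta$. This gives

$$(1+\theta)r(\mathbf x^+)\le r(\mathbf x)+\theta\langle\mathbf G^+,\mathbf m\rangle-\frac{\|\mathbf G^+-\mathbf G\|^2}{4\kappa}-\frac{\theta\|\mathbf G^+\|^2}{4\kappa}.$$

2) We have $\mathbf y^+=\mathbf m-\mathbf W\mathbf m-\theta(\mathbf g^+-\mathbf g)$. Successive gradient errors are uncorrelated, and each has expected squared $w$-norm at most $\varsigma^2(1+wn)$. Using $\mathbf W^2\preceq\mathbf W/2$,

$$\begin{aligned}\tfrac12\|\mathbf y^+\|_w^2\le{}&\tfrac12\|\mathbf m\|_w^2-\tfrac w2\|\mathbf m\|^2_{\bar{\mathbf W}}-\theta\langle\mathbf m,\mathbf G^+-\mathbf g\rangle_w\\&+2\theta^2\|\mathbf G^+-\mathbf G\|^2+4\theta^2\varsigma^2(1+wn).\end{aligned}$$

3) Expanding the update of $\mathbf u$ and substituting the value of $\gamma$,

$$w\theta^2\hat\nu\|\mathbf u^+\|^2_{\bar{\mathbf W}^\dagger}\le w\theta^2\hat\nu\|\mathbf u^{\frac12}\|^2_{\bar{\mathbf W}^\dagger}+\theta\langle\mathbf u^{\frac12},\mathbf m\rangle_w+\tfrac w4\|\mathbf m\|^2_{\bar{\mathbf W}}.$$

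By convexity and $\boldsymbol\lambda=-\Pi(\mathbf y+\mathbf p)$, the first term on the right is at most

$$(1-\theta)w\theta^2\hat\nu\|\mathbf u\|^2_{\bar{\mathbf W}^\dagger}+\frac\theta{16\kappa}\big(\|\mathbf y\|_w^2+w\|\mathbf p\|^2\big).$$

4) By convexity, $\|\mathbf p^+\|^2\le(1-\theta)\|\mathbf p\|^2+\theta\|\mathbf G^+\|^2+\theta^2n\varsigma^2$.

Add these bounds, giving the last one weight $w/(8\kappa)$. The inner products, together with $\frac12\|\mathbf m\|_w^2$, sum to

$$\tfrac12\|\mathbf m\|_w^2+\theta\langle\mathbf g+\mathbf u^{\frac12},\mathbf m\rangle_w+\theta(1-w)\langle\mathbf G^+,\Pi\mathbf m\rangle.$$

Since $\mathbf m+\theta(\mathbf g+\mathbf u^{\frac12})=(1-\theta)\mathbf y$, the first two terms total at most $\frac12(1-\theta)^2\|\mathbf y\|_w^2$. The third vanishes if $w=1$. Otherwise $w=8\kappa\theta\hat\chi$, and it is at most

$$\frac\theta{8\kappa}\|\mathbf G^+\|^2+2\kappa\theta\|\Pi\mathbf m\|^2\le\frac\theta{8\kappa}\|\mathbf G^+\|^2+\frac w4\|\mathbf m\|^2_{\bar{\mathbf W}}.$$

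The total coefficients of $\|\mathbf G^+\|^2$, $\|\mathbf G^+-\mathbf G\|^2$ and $\|\mathbf m\|^2_{\bar{\mathbf W}}$ are now nonpositive. The remaining terms give

$$\mathbb EV^+\le(1-\theta/2)\,\mathbb EV+5\theta^2\varsigma^2(1+wn).$$

At initialization,

$$V^0\le\Big(\frac{9\kappa}8+\frac34\Big)n\|x^\star\|^2+\frac9{8\mu^2}\sum_i\|\nabla f_i(x^\star)\|^2\le2\kappa nR^2.$$

Unrolling the recursion and using $V\ge\frac12\|\mathbf x\|^2$ proves the theorem. $\square$

For large $T$, the choice $\theta=4\log T/T$ gives the leading error term $O(\sigma^2\log T/(n\mu^2T))$, which involves neither the graphs nor the compression. For $\sigma=0$, take $\theta=1/(8\tau\sqrt\kappa)$. When $\epsilon\le c\kappa^{-4}$, the powers of $\kappa$ in Theorems IV.2 and V.1 change $\log(1/\epsilon)$ by only a constant factor, and we obtain the following.

**Corollary V.2.** *Let $\sigma=0$, $\kappa\ge2$, $\chi\ge1080$, $1\le\nu\le\chi$, $0<\omega\le1$ and $0<\epsilon\le c\kappa^{-4}$. Consider the least $T$ for which some zero-respecting algorithm guarantees $\frac1n\sum_i\mathbb E\|x_i^T-x^\star\|^2\le\epsilon R^2$ on all instances satisfying Assumptions II.1 and II.2, for all $n$ and $d$. Then*

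$$T=\Theta\Big(\frac{\sqrt{\kappa\chi\nu}}\omega\log\frac1\epsilon\Big).$$

*The same holds if Assumption II.3 is also imposed. In particular, under Assumption II.3 with no compression and no restriction on $\nu$, the complexity is $\Theta(\chi\sqrt\kappa\log(1/\epsilon))$.*

**Conclusions.** For size-free guarantees, sampling well-conditioned graphs independently is as costly as letting an adversary choose them. Requiring every sample to be well connected also leaves the optimal order unchanged, so the formulation in expectation of [1] loses nothing in the worst case. The sharp dependence on $n$, and the case of masks drawn independently across links, are not settled here.
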